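# The EM Iterates for Gaussian Mixtures Converge Whenever the Likelihood Stays Bounded, Even When Clusters Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the EM algorithm for a finite Gaussian mixture on a finite dataset, in any dimension, from any start with positive weights and nonsingular covariances. We prove that if the likelihood stays bounded along the run, then the whole sequence of weights, means and covariances converges to a critical point, at least at a power rate. Critical points need not be isolated and weights may tend to zero: the mean and covariance of a vanishing cluster converge too. For known or inverse-Wishart penalized covariances, no boundedness hypothesis is needed. For univariate or spherical mixtures with individual variances, distinct data points and fewer clusters than points, the parameters converge even when the likelihood blows up. The proofs combine the Łojasiewicz inequality with Ax's theorem on functional transcendence.

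## 1 Introduction

Center-based clustering methods describe a dataset $\mathcal A=\{a^1,\dots,a^m\}\subset\mathbb R^n$ by $k$ representatives. They alternate between assigning points to clusters and recomputing the representatives. Teboulle [16] placed k-means, fuzzy k-means and expectation-maximization (EM) in one optimization framework. A basic question about each of these methods is whether its iterates converge.

The starting point of this paper is the thesis [15]. It answers this question for two proximal variants of k-means, KPALM and $\varepsilon$-KPALM, using the Kurdyka–Łojasiewicz (KL) methodology of [2, 5]. Its Assumption 1(ii) requires the mass of every cluster to stay bounded away from zero. The reason is that moving a center improves the objective only in proportion to the mass of its cluster, so the objective says nothing about a center whose mass disappears. For EM, whose convergence is not studied in [15], this happens on open sets of starting points (Example 1). We prove convergence of EM without such an assumption.

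For a probability vector $q$ on the data, write $\operatorname{mean}(q)$ and $\operatorname{Cov}(q)$ for the weighted mean and covariance. Given weights $\pi_l$, means $\mu^l$ and covariances $\Sigma_l$, an EM step computes

$$w^i_l=\frac{\pi_l\,\mathcal N(a^i;\mu^l,\Sigma_l)}{\sum_j\pi_j\,\mathcal N(a^i;\mu^j,\Sigma_j)},\qquad \pi_l^+=\frac1m\sum_{i}w^i_l,\qquad q^l_i=\frac{w^i_l}{m\pi_l^+},\qquad \mu^{l+}=\operatorname{mean}(q^l).$$

Let $V$ be the space of symmetric matrices, of diagonal matrices, or of multiples of $I$ (the spherical case). Let $\Pi$ be the orthogonal projection onto $V$. We consider four standard models.

- **(K)** Known covariances: each $\Sigma_l$ is fixed.
- **(P)** Inverse-Wishart penalty: $\Sigma_l^+=(\pi_l^+\operatorname{Cov}(q^l)+\kappa\Lambda)/(\pi_l^++\kappa)$, with fixed $\kappa>0$ and $\Lambda\succ0$.
- **(S)** Shared covariance in $V$: $\Sigma^+=\Pi\sum_l\pi_l^+\operatorname{Cov}(q^l)$.
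- **(F)** Free covariances in $V$: $\Sigma_l^+=\Pi\operatorname{Cov}(q^l)$.

In (S) and (F) we always suppose that $\Pi$ maps the sample covariance to a nonsingular matrix. This is exactly the condition for the iteration to be defined.

**Theorem 1.** *Start EM from positive weights, arbitrary means and positive definite covariances.*

*(i) In models (K) and (P), all weights, means and covariances converge. The limit is a critical point of the log-likelihood, penalized in the case of (P), with the weights constrained to the simplex. The error after $t$ steps is $O(t^{-\gamma})$ for some $\gamma>0$.*

*(ii) In models (S) and (F), the same holds whenever the likelihood is bounded above along the sequence. All limiting covariances are then positive definite, including those of vanishing clusters.*

*(iii) In the spherical model (F), and so in model (F) with $n=1$, suppose that the data points are distinct and $k<m$. Then all parameters converge whether or not the likelihood is bounded. Limiting variances may be zero.*

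The exponent $\gamma$ depends on the run, and the limit need not be a local maximum. Outside case (iii), we do not decide convergence when the likelihood blows up.

The question goes back to Dempster, Laird and Rubin [9], whose argument for convergence of the iterates was shown to be faulty by Wu [19] and Boyles [6]. The standard replacements [17, 19] rely on isolated stationary points in the interior of the parameter space. Mixtures violate both requirements, since coincident components can exchange weight and weights can vanish. Csiszár and Tusnády [8] settled the convex case in which only the weights move. Chrétien and Hero [7] studied accumulation points on the boundary. KL arguments have been applied to EM [14] and to mean shift [20], but to our knowledge they do not cover vanishing components. The closest recent result [21] proves convergence of the mixing distribution for univariate population EM. That mode of convergence does not see the location of a vanishing component, nor how coincident components divide their weight.

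Our proof has two stages. First, the KL methodology, applied to the square roots of the weights, shows that the weights and the fitted density values converge. This substitution is a familiar device, see for example [12]. Each cluster then follows a mean-shift type iteration of its own, with errors that tend to zero but are not known to be summable. Second, Ax's theorem [3] shows that this one-cluster iteration has isolated fixed points, although EM itself does not.

The idea of excluding curves of critical points by Ax's theorem is not claimed as new. We recall it from work [18] on the question, raised in [1], of whether Gaussian mixtures have finitely many modes. The fast collapse of nearly singular components, which we use in Sections 4 and 6, was studied in [4, 11].

**Outline of the paper.** Section 2 writes soft clustering as an alternating minimization and states the tools. Section 3 proves a general convergence theorem. Sections 4 and 5 apply it to Gaussian mixtures and to the smoothed Euclidean norm of [15]. Section 6 treats unbounded likelihoods.

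## 2 Problem Reformulation and Mathematical Tools

### 2.1 Reformulation of the Soft Clustering Problem

Let $\Delta_k$ be the unit simplex in $\mathbb R^k$ and $\Delta_k^\circ$ its relative interior. Cluster $l$ has a weight $\pi_l$ and a center $x^l\in X$. There may also be a common variable $y\in Y$. Here $X$ and $Y$ are open subsets of Euclidean spaces, and a center may include a covariance matrix.

The cost of point $i$ in cluster $l$ is a real analytic function $d^i_l:X\times Y\to\mathbb R$, and $R:Y\to\mathbb R$ is an analytic penalty. For $z=(\pi,x,y)$ put

$$K^i_l=e^{-d^i_l(x^l,y)},\qquad p_i=\sum_{l=1}^k\pi_lK^i_l,\qquad D_l=\frac1m\sum_{i=1}^m\frac{K^i_l}{p_i}.$$

The soft clustering problem is

$$\min\Big\{f(z):=-\frac1m\sum_{i=1}^m\log p_i+R(y)\ :\ \pi\in\Delta_k\Big\}.$$

We have $\partial f/\partial\pi_l=-D_l$ and $\sum_l\pi_lD_l=1$. Hence $z$ is a critical point exactly when

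$$\nabla_xf(z)=0,\qquad\nabla_yf(z)=0,\qquad D_l\le1\ \text{ for all } l,\text{ with equality if }\pi_l>0. \tag{2.1}$$

For positive weights, Jensen's inequality gives the known reformulation [10]

$$f(z)=\min_{w\in(\Delta_k)^m}H(w,z),\qquad H(w,z):=\frac1m\sum_{i,l}w^i_l\Big(d^i_l(x^l,y)+\log\frac{w^i_l}{\pi_l}\Big)+R(y), \tag{2.2}$$

with minimizer $w^i_l=\pi_lK^i_l/p_i$. The cost of a single cluster is denoted by

$$Q_l(q,\xi,y):=\sum_{i=1}^mq_i\,d^i_l(\xi,y),\qquad q\in\Delta_m^\circ,\ \xi\in X.$$

### 2.2 The Theorems of Łojasiewicz and Ax

A set is *semi-algebraic* if it is a finite union of sets of the form $\{P=0,\ G_1>0,\dots,G_j>0\}$, where $P,G_1,\dots,G_j$ are real polynomials. A map is semi-algebraic if its graph is. Projections and compositions preserve this property.

**Theorem 2** (Łojasiewicz [13])**.** *Let $h$ be real analytic near $\bar u$, with $h(\bar u)=0$.*

*(i) There are $\theta\in(1/2,1)$ and $C$ such that $|h(u)|^\theta\le C\|\nabla h(u)\|$ near $\bar u$.*

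*(ii) If $\bar u$ is an isolated zero, there are $N\ge2$ and $C$ such that $\|u-\bar u\|^N\le C|h(u)|$ near $\bar u$.*

*(iii) If $\bar u$ is not an isolated zero, the zero set contains a nonconstant analytic curve.*

**Theorem 3** (Ax [3])**.** *Let $u_1,\dots,u_r$, with $r\ge1$, be real analytic functions on an open interval. Suppose that no nontrivial rational linear combination of them is constant. Then the field $\mathbb R(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.*

Below, $c$ and $C$ are positive constants that do not depend on the iteration and may change from line to line. We often use that an analytic map is Lipschitz on compact subsets of its domain.

## 3 Soft Clustering: The General Case

### 3.1 Convergence of the Weights

The following scheme decreases $H$ one block at a time. The center update is given by maps $T_l:\Delta_m^\circ\times X\to X$, and need not be an exact minimization.

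> **Soft-AM**
>
> (1) Initialization: $z(0)\in\Delta_k^\circ\times X^k\times Y$.
>
> (2) General step ($t=0,1,\dots$):
>
> (a) Assignment: $w^i_l(t+1)=\pi_l(t)K^i_l(t)/p_i(t)$.
>
> (b) Weight update:
> $$\pi_l(t+1)=\frac1m\sum_iw^i_l(t+1)=\pi_l(t)D_l(t),\qquad q^l_i(t+1)=\frac{w^i_l(t+1)}{m\pi_l(t+1)}=\frac{K^i_l(t)}{m\,p_i(t)D_l(t)}. \tag{3.1}$$
>
> (c) Center update: $x^l(t+1)=T_l(q^l(t+1),x^l(t))$.
>
> (d) Common update: choose $y(t+1)$ so as to decrease
> $$B_t(y):=\sum_l\pi_l(t+1)\,Q_l(q^l(t+1),x^l(t+1),y)+R(y).$$

The weights are positive at every finite time. The following assumption places no lower bound on them.

**Assumption 1.** *(i) The points $(x^l(t),y(t))$ stay in a compact subset of $X\times Y$.*

*(ii) Each $T_l$ is analytic. On each compact subset of $\Delta_m^\circ\times X\times Y$ there are constants such that $\xi^+=T_l(q,\xi)$ satisfies*

$$Q_l(q,\xi,y)-Q_l(q,\xi^+,y)\ge c\|\xi^+-\xi\|^2,\qquad\|\nabla_\xi Q_l(q,\xi,y)\|\le C\|\xi^+-\xi\|.$$

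*(iii) For all $t$,*

$$B_t(y(t))-B_t(y(t+1))\ge c\|y(t+1)-y(t)\|^2,\qquad\|\nabla B_t(y(t))\|\le C\|y(t+1)-y(t)\|.$$

*(iv) For each $q\in\Delta_m^\circ$, the equation $T_l(q,\xi)=\xi$ has a unique solution $S_l(q)$. For each fixed $y$, the functions $q\mapsto d^1_l(S_l(q),y)-d^i_l(S_l(q),y)$ are semi-algebraic.*

Assumption 1 is in force throughout this section. By (i), the quantities $K^i_l(t)$, $p_i(t)$ and $D_l(t)$ lie between two positive constants. By (3.1), $q^l(t)$ therefore stays in a compact subset of $\Delta_m^\circ$, however small $\pi_l(t)$ is. So the constants in (ii) are uniform along the sequence.

Put $s_l=\sqrt{\pi_l}$ and $\zeta=(s,x,y)$, and define

$$\Psi(\zeta):=f\big((s_1^2,\dots,s_k^2),x,y\big)+\|s\|^2-1 .$$

This function is analytic wherever $s\ne0$, and $\Psi(\zeta(t))=f(z(t))$. We measure a step by the weighted gap

$$\delta_t^2:=\|s(t+1)-s(t)\|^2+\sum_l\pi_l(t+1)\|x^l(t+1)-x^l(t)\|^2+\|y(t+1)-y(t)\|^2 .$$

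In the proofs, a superscript $+$ refers to time $t+1$ and its absence to time $t$.

**Proposition 3.1** (Sufficient decrease property)**.** *There is $\rho_1>0$ such that $\rho_1\delta_t^2\le\Psi(\zeta(t))-\Psi(\zeta(t+1))$ for all $t$.*

*Proof.* By (2.2), $f(z)-f(z^+)\ge H(w^+,z)-H(w^+,z^+)$. The right-hand side equals

$$\sum_l\pi_l^+\log\frac{\pi_l^+}{\pi_l}+\sum_l\pi_l^+\big[Q_l(q^{l+},x^l,y)-Q_l(q^{l+},x^{l+},y)\big]+\big[B_t(y)-B_t(y^+)\big].$$

Since $\log v\ge2(1-v^{-1/2})$, the first sum is at least $2-2\langle s,s^+\rangle=\|s^+-s\|^2$. Assumption 1(ii) and (iii) bound the other two terms. □

**Proposition 3.2** (Gradient bound by the weighted gap)**.** *There is $\rho_2>0$ such that $\|\nabla\Psi(\zeta(t))\|\le\rho_2\delta_t$ for all $t$.*

*Proof.* Using $s_l^+=s_l\sqrt{D_l}$, we compute

$$\partial_{s_l}\Psi=2s_l(1-D_l)=2(1+\sqrt{D_l})(s_l-s_l^+),\qquad\nabla_{x^l}\Psi=\pi_l^+\nabla_\xi Q_l(q^{l+},x^l,y),$$

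$$\nabla_y\Psi=\sum_l\pi_l^+\nabla_yQ_l(q^{l+},x^l,y)+\nabla R(y)=\nabla B_t(y)+O\Big(\sum_l\pi_l^+\|x^{l+}-x^l\|\Big).$$

The claim follows from Assumption 1(ii) and (iii), the boundedness of $D_l$, and $\pi_l^+\le(\pi_l^+)^{1/2}$. □

**Proposition 3.3** (Convergence of weights and fitted values)**.** *There is $\gamma>0$ such that $\pi(t)$, $y(t)$ and $p(t)$ converge with error $O(t^{-\gamma})$. The limit $p^*$ has positive entries.*

*Proof.* The values $\Psi(\zeta(t))$ decrease to a finite limit $f^*$. Put $r_t=\Psi(\zeta(t))-f^*$. If some $r_t$ is zero, the sequence is constant from then on, so suppose that all $r_t>0$.

The accumulation points of $\zeta(t)$ form a compact set on which $\Psi=f^*$. Cover it by finitely many neighborhoods from Theorem 2(i), and take the largest exponent $\theta$. For large $t$, Propositions 3.1 and 3.2 give

$$r_t-r_{t+1}\ge c\,\delta_t^2,\qquad r_t^\theta\le C\delta_t. \tag{3.2}$$

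By concavity, $r_t^{1-\theta}-r_{t+1}^{1-\theta}\ge(1-\theta)r_t^{-\theta}(r_t-r_{t+1})\ge c\,\delta_t$. By convexity, $r_{t+1}^{1-2\theta}-r_t^{1-2\theta}\ge(2\theta-1)r_t^{-2\theta}(r_t-r_{t+1})\ge c$. Therefore

$$\sum_{\tau\ge t}\delta_\tau\le Cr_t^{1-\theta}=O(t^{-\gamma}),\qquad\gamma=\frac{1-\theta}{2\theta-1}.$$

This proves the claim for $\pi$ and $y$. For $p$, which is bounded away from zero, use

$$|p_i^+-p_i|\le\sum_l|\pi_l^+-\pi_l|K^i_l+\sum_l\pi_l^+|K^{i+}_l-K^i_l|\le C\delta_t.\qquad□$$

### 3.2 Convergence of the Centers

The gap $\delta_t$ does not control a center whose weight tends to zero. We therefore study each cluster on its own. Fix $l$, and freeze $p$ and $y$ at their limits. For $\xi\in X$ define

$$g(\xi):=-\log\sum_i\frac{e^{-d^i_l(\xi,y^*)}}{p_i^*},\qquad\bar q_i(\xi):=\frac{e^{g(\xi)-d^i_l(\xi,y^*)}}{p_i^*},\qquad\Phi(\xi):=T_l(\bar q(\xi),\xi).$$

These maps are analytic, and $\bar q(\xi)\in\Delta_m^\circ$. The last expression for $q^l$ in (3.1) involves the weights only through $p$. Proposition 3.3 therefore gives

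$$\|x^l(t+1)-\Phi(x^l(t))\|=O(t^{-\gamma}). \tag{3.3}$$

By Jensen's inequality, $g(\xi')-g(\xi)\le Q_l(\bar q(\xi),\xi',y^*)-Q_l(\bar q(\xi),\xi,y^*)$. Hence, on a compact set $\Omega\subset X$ containing all the $x^l(t)$,

$$g(\Phi(\xi))\le g(\xi)-c\|\Phi(\xi)-\xi\|^2. \tag{3.4}$$

**Proposition 3.4** (Isolated fixed points)**.** *Every fixed point of $\Phi$ is isolated.*

*Proof.* Otherwise Theorem 2(iii), applied to $\|\Phi(\xi)-\xi\|^2$, gives a nonconstant analytic curve $\xi(\tau)$ of fixed points, defined on an open interval. Put

$$u_i(\tau)=d^1_l(\xi(\tau),y^*)-d^i_l(\xi(\tau),y^*),\qquad q_i(\tau)=\bar q_i(\xi(\tau))=\frac{e^{u_i(\tau)}/p_i^*}{\sum_je^{u_j(\tau)}/p_j^*}.$$

By Assumption 1(iv), $\xi(\tau)=S_l(q(\tau))$, and $u_i(\tau)=h_i(q(\tau))$ for semi-algebraic functions $h_i$.

If all the $u_i$ were constant, then $q$ and $\xi$ would be constant. So we can choose $u_{i_1},\dots,u_{i_r}$, with $r\ge1$, forming a basis of the rational span of the $u_i$ modulo constants. Let $\mathbb F=\mathbb R(e^{u_{i_1}},\dots,e^{u_{i_r}})$. Some positive integer power of each $e^{u_i}$ lies in $\mathbb F$. Hence each $q_i$ is algebraic over $\mathbb F$.

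Next we show that $u_i$ is algebraic over $\mathbb R(q_1,\dots,q_m)$. The graph of $h_i$ is a finite union of sets $\{P=0,\ G_1>0,\dots,G_j>0\}$. One of them contains $(q(\tau),u_i(\tau))$ for infinitely many $\tau$ in a compact subinterval. Let $\tau_0$ be one of these values. By analyticity, $P(q(\tau),u_i(\tau))\equiv0$. The polynomial $P(q(\tau_0),\cdot)$ is not zero, since otherwise the graph would contain a vertical segment. Thus $u_i$ is a root of a nonzero polynomial over $\mathbb R(q_1,\dots,q_m)$.

It follows that $\mathbb F(u_{i_1},\dots,u_{i_r})$ is algebraic over $\mathbb F$. Its transcendence degree is then at most $r$, which contradicts Theorem 3. □

**Proposition 3.5** (Convergence of every center)**.** *The sequence $x^l(t)$ converges to a fixed point of $\Phi$, with error $O(t^{-\gamma'})$ for some $\gamma'>0$.*

*Proof.* We may assume that $\gamma\le1/2$. Put $g_t=g(x^l(t))$ and $\varrho(\xi)=\|\Phi(\xi)-\xi\|$. From (3.3) and (3.4),

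$$g_{t+1}\le g_t-c\,\varrho(x^l(t))^2+C_0t^{-\gamma}. \tag{3.5}$$

Let $Z$ be the set of fixed points in $\Omega$. It is finite by Proposition 3.4. It is nonempty, since otherwise (3.5) would give $g_t\to-\infty$. Theorem 2(ii) and compactness give $N\ge2$ with

$$\varrho(\xi)^2\ge c\operatorname{dist}(\xi,Z)^N,\qquad\xi\in\Omega. \tag{3.6}$$

With $G=g(Z)$, we obtain $g_{t+1}\le g_t-c_0\operatorname{dist}(g_t,G)^N+C_0t^{-\gamma}$.

Let $\tau$ be a power of two, and define $\eta_\tau$ by $c_0\eta_\tau^N=2C_0\tau^{-\gamma}$. Take $\tau$ so large that $C_0\tau^{-\gamma}\le\eta_\tau$ and distinct elements of $G$ are more than $3\eta_\tau$ apart. For $t\ge\tau$ we then have:

- $g_{t+1}\le g_t-C_0\tau^{-\gamma}$ if $\operatorname{dist}(g_t,G)\ge\eta_\tau$;
- $g_{t+1}\le g_t+\eta_\tau$ in every case.

Consequently, for each $v\in G$, the sequence cannot leave $(-\infty,v+2\eta_\tau]$ or $(-\infty,v-\eta_\tau]$ at a time $t\ge\tau$.

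Since $g_t$ is bounded and $\tau^{1-\gamma}\to\infty$, for large $\tau$ there are $t_\tau\in[\tau,2\tau]$ and $v_\tau\in G$ with $|g_{t_\tau}-v_\tau|<\eta_\tau$. Then $g_t\le v_\tau+2\eta_\tau$ for all $t\ge2\tau$, and so $v_{2\tau}\le v_\tau$. Hence $v_\tau$ is eventually equal to some $v$, and $g_{t_\tau}\to v$. For large $\tau$, this rules out $g_t\le v-\eta_\tau$ at any $t\ge\tau$. Therefore $|g_t-v|=O(t^{-\gamma/N})$.

Now (3.5) gives $\varrho(x^l(t))^2=O(t^{-\gamma/N})$, and (3.6) gives $\operatorname{dist}(x^l(t),Z)=O(t^{-\gamma/N^2})$. By (3.3), $x^l(t+1)-x^l(t)\to0$. Since $Z$ is finite, the nearest point of $Z$ is eventually constant. □

**Theorem 4.** *Under Assumption 1, the sequence $z(t)$ generated by Soft-AM converges to a critical point of $f$, with error $O(t^{-\gamma})$ for some $\gamma>0$.*

*Proof.* Convergence and the rate follow from Propositions 3.3 and 3.5. Proposition 3.2 gives the first two conditions in (2.1). For the third, recall that $\pi_l(t+1)=\pi_l(t)D_l(t)$ and $0<\pi_l(t)\le1$. The limit of $D_l(t)$ therefore cannot exceed $1$, and it equals $1$ if $\pi_l(t)$ has a positive limit. □

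**Remark 1** (Small errors)**.** Section 6 needs the following extension. Suppose that $y$ is absent, $\pi(t)\in\Delta_k^\circ$, and $\zeta(t+1)$ is within $O(2^{-t})$ of the exact update of $\zeta(t)$. Under Assumption 1, the sequence still converges.

To see this, compute $\delta_t$ from the exact update. Proposition 3.2 is unchanged, and Proposition 3.1 holds up to an error $C_12^{-t}$. Thus $\Psi(\zeta(t))+(2C_1+2)2^{-t}$ decreases to a limit. Let $r_t$ be its excess over that limit. Since $\theta>1/2$, (3.2) holds with $(\delta_t^2+2^{-t})^{1/2}$ in place of $\delta_t$. This quantity also bounds the increments of $s$ and $p$ up to a constant. The proofs of Propositions 3.3–3.5 now apply as written.

## 4 Soft Clustering: The Gaussian Case

### 4.1 EM as an Instance of Soft-AM

Put

$$M^i_l=(a^i-\mu^l)^T\Sigma_l^{-1}(a^i-\mu^l),\qquad d^i_l=\tfrac12M^i_l+\tfrac12\log\det\Sigma_l,\qquad\varphi(A,B)=\operatorname{tr}(A^{-1}B)+\log\det A.$$

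Then

$$2Q_l=\varphi(\Sigma_l,\operatorname{Cov}(q))+(\mu^l-\operatorname{mean}(q))^T\Sigma_l^{-1}(\mu^l-\operatorname{mean}(q)). \tag{4.1}$$

If $\Sigma_l\in V$, then $\Sigma_l^{-1}\in V$, and $\operatorname{Cov}(q)$ may be replaced by $\Pi\operatorname{Cov}(q)$ in (4.1). On compact sets of positive definite matrices,

$$\varphi(A,B)-\varphi(B,B)\ge c\|A-B\|^2,\qquad\|\nabla_A\varphi(A,B)\|=\|A^{-1}(A-B)A^{-1}\|\le C\|A-B\|. \tag{4.2}$$

The first inequality holds because its left-hand side is $\sum_j(\nu_j-1-\log\nu_j)$, where the $\nu_j$ are the eigenvalues of $A^{-1/2}BA^{-1/2}$.

**Proposition 4.1.** *In each of the four models, EM is an instance of Soft-AM. If the eigenvalues of the covariances stay bounded away from zero, then Assumption 1 holds.*

*Proof.* For $t\ge1$ the means lie in the convex hull of $\mathcal A$ and the covariances are bounded above. This gives (i).

In model (F), take $x^l=(\mu^l,\Sigma_l)$ and $T_l(q,\xi)=(\operatorname{mean}(q),\Pi\operatorname{Cov}(q))$, with no $y$. In the other models, take $x^l=\mu^l$ and $T_l(q,\xi)=\operatorname{mean}(q)$, and let $y$ collect the unknown covariances. In both cases (ii) follows from (4.1) and (4.2).

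In model (S), $R=0$ and $B_t=\frac12\varphi(\Sigma,\Sigma^+)$. In model (P), $R=\frac\kappa2\sum_l\varphi(\Sigma_l,\Lambda)$ and $B_t=\frac12\sum_l(\pi_l^++\kappa)\varphi(\Sigma_l,\Sigma_l^+)$. So (iii) follows from (4.2).

Finally, $S_l(q)=T_l(q,\xi)$ is polynomial in $q$. The logarithms cancel in $d^1_l-d^i_l$, which leaves a rational function. This gives (iv). □

In models (K) and (P) the lower bound on the eigenvalues is automatic. Theorem 1(i) therefore follows from Theorem 4.

### 4.2 Bounds for the Covariances

Consider models (S) and (F), with $t\ge1$. Let $d_{\mathcal A}$ be the diameter of $\mathcal A$ and $\lambda_l(t)$ the least eigenvalue of $\Sigma_l(t)$. We have $\Sigma_l(t)\preceq d_{\mathcal A}^2I$.

The covariance update gives $\sum_iq^l_iM^i_l=n$ in (F), and $\sum_{l,i}\pi_lq^l_iM^i_l=n$ in both models. If $w^i_l(t)\ge1/k$, then $\pi_l(t)\ge1/(mk)$ and $M^i_l(t)\le nmk$. Hence

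$$w^i_l(t)\ge1/k\quad\Longrightarrow\quad p_i(t)\ge c(\det\Sigma_l(t))^{-1/2}\ge c\,\lambda_l(t)^{-1/2}. \tag{4.3}$$

Every $i$ has such an $l$, so $p_i(t)\ge c$ for all $i$ and $t\ge1$.

**Lemma 4.2.** *In model (F) there is $\eta>0$ such that, whenever $t\ge1$ and $\lambda_l(t)<\eta/n$,*

$$\lambda_l(t+1)\le C\,\frac{(\det\Sigma_l(t))^{-1/2}}{D_l(t)}\,e^{-\eta/(2\lambda_l(t))}.$$

*Proof.* For a nonempty set $\Gamma$ of indices, let $C_\Gamma$ be the covariance of the uniform distribution on the corresponding points. Let $\eta$ be the smallest eigenvalue that occurs among the nonsingular matrices $\Pi C_\Gamma$.

Take $\Gamma=\{j:M^j_l<\eta/\lambda_l\}$, which is nonempty because $\min_jM^j_l\le n$. If $\Pi C_\Gamma$ were nonsingular, the average of $M^j_l$ over $\Gamma$ would be at least $\operatorname{tr}(\Sigma_l^{-1}\Pi C_\Gamma)\ge\eta/\lambda_l$. So $\Pi C_\Gamma$ is singular.

Taking second moments about the mean of the points of $\Gamma$ gives

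$$\operatorname{Cov}(q^{l+})\preceq mC_\Gamma+d_{\mathcal A}^2\sum_{j\notin\Gamma}q^{l+}_j\,I.$$

The map $\Pi$ preserves this order and fixes $I$. Hence $\lambda_l^+\le d_{\mathcal A}^2\sum_{j\notin\Gamma}q^{l+}_j$. Now use (3.1) and $p_j\ge c$. □

**Proposition 4.3** (Boundedness or blow-up)**.**

*(i) In models (S) and (F), if the likelihood is bounded above along the sequence, then $\inf_{l,t}\lambda_l(t)>0$.*

*(ii) In model (F) there are $c,\bar p>0$ such that, for $t\ge1$, $p_i(t)\ge\bar p$ implies $p_i(t+1)\ge\exp(c\,p_i(t)^{2/n})\ge2p_i(t)$.*

*Proof.* (i) The sum $\sum_i\log p_i(t)$ is bounded above and each term is bounded below. So every $p_i(t)$ is bounded. In model (S) the claim follows from (4.3).

In model (F), $\min_jM^j_l\le n$ now gives $D_l\ge c(\det\Sigma_l)^{-1/2}$. By Lemma 4.2, $\lambda_l^+\le Ce^{-\eta/(2\lambda_l)}\le\lambda_l/2$ whenever $\lambda_l$ is below a fixed threshold. If this ever happened, we would have $\lambda_l(t)\to0$ and $D_l(t)\to\infty$. That is impossible, since $0<\pi_l(t+1)=\pi_l(t)D_l(t)\le1$.

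(ii) Choose $l$ with $w^{i+}_l\ge1/k$. Then $D_l\ge\pi_l^+\ge1/(mk)$, and

$$\lambda_l^{-n/2}\ge(\det\Sigma_l)^{-1/2}\ge K^i_l\ge p_i/k.$$

For large $p_i$, Lemma 4.2 gives $\lambda_l^+\le C\lambda_l^{-n/2}e^{-\eta/(2\lambda_l)}\le e^{-\eta/(3\lambda_l)}$. Apply (4.3) at time $t+1$. □

Theorem 1(ii) follows from Propositions 4.1 and 4.3(i) and Theorem 4.

**Example 1** (Clusters vanish from an open set of starts)**.** Take model (K) with $n=1$, $k=2$ and unit variances. Let $m=10^4$, $a^1=4$, and $|a^i|\le10^{-3}$ for $i\ge2$. Consider the region

$$|\mu^1|\le10^{-2},\qquad3\le\mu^2\le4,\qquad0<\pi_2\le10^{-5}.$$

There $3.2\cdot10^{-4}\le p_1\le3.6\cdot10^{-4}$, so $1600\le K^1_2/p_1\le3200$, while $K^i_2/p_i\le0.012$ for $i\ge2$. It follows that $D_2<1/2$, $q^{2+}_1\ge0.93$ and $q^{1+}_1\le2\cdot10^{-4}$. The region is therefore invariant, and $\pi_2$ is at least halved at every step.

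## 5 Soft Clustering: The Euclidean Norm Case

Theorem 4 also covers a soft counterpart of $\varepsilon$-KPALM [15]. Fix $\beta,\varepsilon>0$, take $X=\mathbb R^n$ with no $y$, and put

$$r_i(\xi)=(\|\xi-a^i\|^2+\varepsilon^2)^{1/2},\qquad d^i_l=\beta r_i,\qquad L(q,\xi)=\sum_i\frac{q_i}{r_i(\xi)}.$$

The center update is one smoothed Weiszfeld step, as in [15]:

$$T_l(q,\xi)=\frac1{L(q,\xi)}\sum_i\frac{q_i\,a^i}{r_i(\xi)}. \tag{5.1}$$

**Theorem 5.** *For every dataset and every start with positive weights, Soft-AM with the update (5.1) converges to a critical point of $f$, with error $O(t^{-\gamma})$ for some $\gamma>0$.*

*Proof.* The map $T_l$ is analytic and takes values in the convex hull of $\mathcal A$, which gives Assumption 1(i). We have $\nabla_\xi Q_l=\beta L\,(\xi-\xi^+)$. Concavity of the square root gives, as in [15, Lemma 4.0.2],

$$Q_l(q,\xi')\le Q_l(q,\xi)+\langle\nabla_\xi Q_l(q,\xi),\xi'-\xi\rangle+\tfrac12\beta L(q,\xi)\|\xi'-\xi\|^2.$$

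Taking $\xi'=\xi^+$ proves (ii), since $L$ is positive and continuous.

The fixed points of $T_l(q,\cdot)$ are the critical points of $Q_l(q,\cdot)$. This function is strictly convex and coercive, so there is exactly one. The equation $\nabla_\xi Q_l=0$ and the functions $r_i$ are semi-algebraic, so (iv) holds. Apply Theorem 4. □

## 6 Returning to EM: Unbounded Likelihood

We now prove Theorem 1(iii). Assume the spherical model (F), with distinct data points and $k<m$.

### 6.1 Regular and Collapsing Clusters

Let $J$ be the set of indices $i$ for which $p_i(t)$ is unbounded. By Theorem 1(ii) we may assume that $J\ne\emptyset$. Write $P_i=\log p_i$, which is bounded below, and $\underline P=\min_{i\in J}P_i$. By Proposition 4.3(ii), $\underline P(t)\ge4^t$ for large $t$.

Write $\Sigma_l=I/u_l$ and $b_{ij}=\frac12\|a^i-a^j\|^2$. For $t\ge1$, the *home* $h$ of cluster $l$ is the smallest index that maximizes $q^l_i(t)$. We drop $l$ when only one cluster is involved. All $O(\cdot)$ terms are uniform in $t$.

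Since $n/u=\sum_{i,j}q_iq_jb_{ij}$, the quantities $1/u$, $1-q_h$ and $\max_{j\ne h}q_j/q_h$ are within constant factors of each other. In particular $\|\mu-a^h\|=O(1/u)$, and so

$$\log K^j=\tfrac n2\log u-u\,b_{hj}+O(1),\qquad K^h=u^{n/2}e^{O(1/u)}. \tag{6.1}$$

Thus $K^j\le C$ unless $j$ is the home. For large $t$, each $i\in J$ must therefore be the home of some cluster. Hence $|J|\le k<m$, and the complement $J^c$ is nonempty.

Put $E_j=u\,b_{hj}+P_j$. By (3.1), $q_j^+$ is proportional to $e^{-E_j+O(1)}$. Therefore

$$E_{h^+}\le\min_jE_j+O(1),\qquad\log u^+=\min_{j\ne h^+}E_j-E_{h^+}+O(1). \tag{6.2}$$

In particular, there are constants $c_1,C_1$ such that

$$u\ge C_1(1+|P_h|)\quad\Longrightarrow\quad h^+=h\ \text{ and }\ u^+\ge e^{c_1u}\ge2u. \tag{6.3}$$

**Lemma 6.1.** *Each cluster is of one of two types.*

- *Regular: $u(t)$ is bounded, and the home lies in $J^c$ for all large $t$.*
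- *Collapsing: for all large $t$, the home lies in $J$, $u(t)\ge2^t$ and $u(t+1)\le e^{C_2u(t)}$.*

*Proof.* The $P_h$ with $h\in J^c$ are bounded. If a cluster with home in $J^c$ had $u$ above a suitable constant $u_0$, then (6.3) would apply forever. This would give $D_l\ge K^h_l/(mp_h)\to\infty$, which is impossible. So a home in $J^c$ forces $u\le u_0$.

Let $b=\max_{i,j}b_{ij}$. Suppose that $u\le\underline P/(2b)$ at a sufficiently large time. Then $E_j\le\underline P/2+O(1)$ on $J^c$, while $E_j\ge\underline P$ on $J$. By (6.2) the next home lies in $J^c$, so $u^+\le u_0$. The argument then repeats, and the cluster is regular.

Otherwise $u>\underline P/(2b)\ge2^t$ for all large $t$, so the home lies in $J$. Taking $j\in J^c$ in the second part of (6.2) gives $\log u^+\le bu+O(1)$. □

### 6.2 Convergence Proof

**Proposition 6.2** (Homes stabilize)**.** *The home of a collapsing cluster is eventually constant. Hence its mean converges to a data point and its variance tends to zero.*

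*Proof.* Suppose not. Let $B\subset J$ be the nonempty set of indices to which collapsing clusters move infinitely often. Every sufficiently late move starts and ends in $B$. So the set of clusters with home in $B$ is eventually fixed. Let $U(t)$ be the largest value of $u$ among them. For large $t$, (6.1) and (6.3) give

$$P_h\le\tfrac n2\log U+O(1)\quad(h\in B),\qquad U^+\ge e^{c_1U}. \tag{6.4}$$

Let $\sigma=c_1/(2C_2)$. If one of these clusters has $u\le\sigma U$ at a large time, then $u^+\le e^{c_1U/2}\le\sqrt{U^+}\le\sigma U^+$. Each of them is therefore either *slow*, with $u\le\sqrt U$ for all large $t$, or *fast*, with $u>\sigma U$ for all large $t$. A fast cluster exists by the definition of $U$. By (6.3) and (6.4), fast clusters eventually stop moving.

Let $l$ be a fast cluster with final home $j\in B$. Then $D_l\ge K^j_l/(mp_j)\ge c$. Hence $\pi_l(t)\ge c^t$ and $p_j(t)\ge c^tU(t)^{n/2}$ for a suitable $c>0$.

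Every cluster other than the fast ones with home $j$ has $K^j\le U^{n/4}+C$. By (6.4), $U$ grows faster than any exponential, so this bound is less than $p_j/k$ for large $t$. A cluster with $w^j(t+1)\ge1/k$ must therefore be fast with home $j$. Its weight at time $t+1$ is at least $1/(mk)$. We conclude that, for all large $t$,

$$P_j\ge\tfrac n2\log U-O(1)\ge P_h-O(1)\qquad(h\in B).$$

By (6.2), a move from $h$ to $j$ would require $u\,b_{hj}\le P_h-P_j+O(1)\le O(1)$. This is impossible for large $t$, since $u\ge2^t$. That contradicts $j\in B$. □

**Proposition 6.3** (Weights of collapsing clusters)**.** *The weights of the collapsing clusters converge. For each $h\in J$, the total weight of the clusters with final home $h$ tends to $1/m$.*

*Proof.* All other clusters have $K^h\le C$, and $p_h\to\infty$. So the values $w^h_l$ of the clusters with home $h$ have a sum tending to $1$. Since $\pi_l=w^h_l/(mq^l_h)$ and $q^l_h\to1$, their total weight tends to $1/m$.

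It remains to show that $\pi_l/\pi_{l'}$ has a limit in $[0,\infty]$ for any two of these clusters. We have $D_l=K^h_l/(mp_hq^{l+}_h)$, so (6.1) gives

$$\frac{\pi_l^+}{\pi_{l'}^+}=\frac{\pi_l}{\pi_{l'}}\Big(\frac{u_l}{u_{l'}}\Big)^{n/2}\big(1+O(2^{-t})\big).$$

If $u_l\ge u_{l'}$, then (6.2) gives $\log(u_l^+/u_{l'}^+)\ge c(u_l-u_{l'})-O(1)$. So there is a constant $C_3$ with the following property. If $u_l-u_{l'}\ge C_3$ at a large time, then $u_l\ge2u_{l'}$ at all later times, and the ratio of the weights tends to $\infty$. The same holds with $l$ and $l'$ exchanged.

In the remaining case, $|u_l-u_{l'}|<C_3$ for all large $t$. Then $u_l/u_{l'}=1+O(2^{-t})$, and the ratio of the weights converges. □

**Proposition 6.4** (Regular clusters)**.** *The weights, means and variances of the regular clusters converge.*

*Proof.* By Proposition 6.3, their total weight $W(t)$ tends to $|J^c|/m>0$. Their means and variances stay in a compact subset of $X$, so their values $K^i_l$ lie between two positive constants.

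Put $\tilde\pi_l=\pi_l/W$. Let $\tilde p$, $\tilde D$ and $\tilde q$ be the quantities that EM computes from the regular clusters, with weights $\tilde\pi$, on the reduced dataset $\{a^i:i\in J^c\}$. For $i\in J^c$, (6.1) shows that the collapsing clusters contribute $O(2^{-t})$ to $p_i$. Thus $p_i=W\tilde p_i(1+O(2^{-t}))$. For $i\in J$, we have $1/p_i=O(2^{-t})$. Substituting in (3.1) and normalizing gives

$$\tilde\pi_l^+=\tilde\pi_l\tilde D_l\big(1+O(2^{-t})\big),\qquad q^{l+}=\tilde q^{l+}+O(2^{-t}),$$

where $\tilde q^{l+}$ is extended by zero on $J$.

The regular variances are bounded below, so $|J^c|\ge2$ and EM is defined on the reduced dataset. The regular clusters follow that iteration with errors $O(2^{-t})$ in $(\sqrt{\tilde\pi},x)$. Proposition 4.1 and Remark 1 give convergence. □

Propositions 6.2–6.4 prove Theorem 1(iii).

## References

[1] Améndola, C., Engström, A., Haase, C.: Maximum number of modes of Gaussian mixtures. Inf. Inference **9**, 587–600 (2020)

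[2] Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91–129 (2013)

[3] Ax, J.: On Schanuel's conjectures. Ann. of Math. **93**, 252–268 (1971)

[4] Biernacki, C., Chrétien, S.: Degeneracy in the maximum likelihood estimation of univariate Gaussian mixtures with EM. Statist. Probab. Lett. **61**, 373–382 (2003)

[5] Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. **146**, 459–494 (2014)

[6] Boyles, R.A.: On the convergence of the EM algorithm. J. Roy. Statist. Soc. B **45**, 47–50 (1983)

[7] Chrétien, S., Hero, A.O.: On EM algorithms and their proximal generalizations. ESAIM Probab. Stat. **12**, 308–326 (2008)

[8] Csiszár, I., Tusnády, G.: Information geometry and alternating minimization procedures. Statist. Decisions, Suppl. **1**, 205–237 (1984)

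[9] Dempster, A.P., Laird, N.M., Rubin, D.B.: Maximum likelihood from incomplete data via the EM algorithm. J. Roy. Statist. Soc. B **39**, 1–38 (1977)

[10] Hathaway, R.J.: Another interpretation of the EM algorithm for mixture distributions. Statist. Probab. Lett. **4**, 53–56 (1986)

[11] Ingrassia, S., Rocci, R.: Degeneracy of the EM algorithm for the MLE of multivariate Gaussian mixtures and dynamic constraints. Comput. Statist. Data Anal. **55**, 1715–1725 (2011)

[12] Li, Q., McKenzie, D., Yin, W.: From the simplex to the sphere: faster constrained optimization using the Hadamard parametrization. Inf. Inference **12** (2023)

[13] Łojasiewicz, S.: Ensembles semi-analytiques. IHÉS lecture notes (1965)

[14] Noll, D.: Alternating Bregman projections and convergence of the EM algorithm. Preprint (2025)

[15] The thesis introducing KPALM and $\varepsilon$-KPALM, whose numbering we follow. See also Sabach, S., Teboulle, M., Voldman, S.: A smoothing alternating minimization-based algorithm for clustering with sum-min of Euclidean norms. Pure Appl. Funct. Anal. **3** (2018)

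[16] Teboulle, M.: A unified continuous optimization framework for center-based clustering methods. J. Mach. Learn. Res. **8**, 65–102 (2007)

[17] Vaida, F.: Parameter convergence for EM and MM algorithms. Statist. Sinica **15**, 831–840 (2005)

[18] Wang, H.: Preprint on the finiteness of the number of modes of finite Gaussian mixtures (2026). Cited from memory; no result from it is used.

[19] Wu, C.F.J.: On the convergence properties of the EM algorithm. Ann. Statist. **11**, 95–103 (1983)

[20] Yamasaki, R., Tanaka, T.: Convergence analysis of mean shift. IEEE Trans. Pattern Anal. Mach. Intell. **46** (2024)

[21] Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252 (2026)
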